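# Self-damping Logarithmic-time Momentum Measures the Spectral Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logarithmic-time momentum, as used in Dana and ADana, is damped by a schedule $\alpha(t)=(1+t)^{1-\kappa}$. The exponent $\kappa$, called the spectral dimension, is found by a sweep. Must the optimizer be told this number? For Gaussian least squares it need not be, because the size of the momentum buffer already reveals it.

We introduce Dana-auto, which sets the damping from the ratio of the running loss to the squared momentum norm. On every sequence of smooth nonnegative convex losses, it obeys an SGD-type bound in which the iteration count is replaced by a faster, observable clock. On Gaussian least squares with any covariance and batch size, we identify this clock in terms of the effective dimension. We also prove the corresponding accelerated rate for the last iterate. Both results hold up to polylogarithmic factors.

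On power-law random features with target exponent at most $1/2$, a single run attains the loss exponent of optimally tuned Dana, and its clock gives a consistent estimate of $\kappa$.

## 1 Introduction

Momentum whose memory grows in proportion to training time can change the exponent of a scaling law [1], and it saves compute on transformers [2]. With small batches it has to be damped, and the outcome hinges on $\kappa$. For covariance eigenvalues $j^{-2\rho}$, the analysis of [1] gives divergence when $\kappa<1/(2\rho)$, the best exponent at $\kappa=1/(2\rho)$, and the exponent of SGD at $\kappa=1$.

Ferbach et al. [2] determine $\kappa$ by sweeps and observe that the best damping moves with the batch size. They reduce the cost of a wrong guess by clipping a signal-to-noise ratio computed from the optimizer's buffers (Dana-MK4). The success of this clipping suggests a sharper question:

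> *Can the optimizer measure its spectral dimension while it trains, and damp itself accordingly?*

We answer it with Algorithm 1, which differs from Dana only in the choice of $\alpha_t$.

> **Algorithm 1: Dana-auto**
>
> **Require:** $\theta_0$, learning rate $\gamma>0$, memory parameter $\delta\ge8$.
>
> **Define:** $p_t=\delta/(\delta+t-1)$, $m_0=0$, $\bar\ell_0=0$, $a_0=c=1/12$.
>
> **For** $t=1,2,\dots$, with minibatch loss $f_t$:
>
> 1. $\ell_t=f_t(\theta_{t-1})$ and $g_t=\nabla f_t(\theta_{t-1})$.
> 2. $m_t=(1-p_t)m_{t-1}+p_tg_t$ and $\bar\ell_t=(1-p_t)\bar\ell_{t-1}+p_t\ell_t$.
> 3. $a_t=\min\Big\{c,\ \big(1+\tfrac{p_t}{\sqrt\delta}\big)a_{t-1},\ \dfrac{c\,p_t^2\,\bar\ell_t}{\gamma|m_t|^2}\Big\}$ and $\alpha_t=a_t/p_t$.
> 4. $\theta_t=\theta_{t-1}-\gamma(g_t+\alpha_tm_t)$.
>
> The last entry in line 3 is $+\infty$ when $m_t=0$.

The extra cost is two scalars and one norm per step. We prove three properties.

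1. **Stability** (Theorem 1). A deterministic bound holds for arbitrary convex losses, including sparse and adversarial ones.
2. **Acceleration** (Theorem 2a). For every Gaussian covariance, the last iterate converges at the rate (effective dimension)$/T^2$, up to polylogarithmic factors.
3. **Measurement** (Theorem 2b, Corollary 3). The damping selected by the algorithm determines the effective dimension, and hence $\kappa$.

**Related Work.** Accelerated methods for small-batch least squares take their momentum parameters from the problem. They use condition numbers [3], the dimension [4], or the power-law exponents [1, 5, 6]. The interpretation of $t^\kappa$ as an effective dimension is due to [1], whose scaling laws concern a simplified ODE and a deterministic equivalent. Wan and Fang [6] prove the same bias exponent for a tuned, tail-averaged method, and obtain faster rates by storing a preconditioner. Parameter-free acceleration for general convex problems [7] retains a $1/\sqrt T$ noise term and does not exploit the spectrum.

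The ratio in line 3 is a Polyak step along the momentum. This idea belongs to Wang, Johansson and Zhang [8]; see also [9, 10]. Our proof of Theorem 1 adapts their device of tracking the inner product between the buffer and the error. Their stochastic guarantee is best with the momentum switched off. Feedback from kinetic energy has also been used to control friction [11]. To our knowledge, no such rule was previously shown to improve the scaling exponent of SGD or to track an effective dimension.

## 2 Set-up

We write $|v|_A^2=v^\top Av$. For any sequence $x_t$, we write $\bar x_t$ for its running average as in line 2. The **clock** of a run is
$$A_T=\sum_{t=1}^T(1+\alpha_t).$$
It equals $T$ for SGD and has order $T^{2-\kappa}$ for Dana.

**Gaussian least squares.** Let $(x,y)\in\mathbb R^d\times\mathbb R$ be jointly centered Gaussian, and let $H=\mathbb E\,xx^\top$. Each $f_t(\theta)$ averages $\frac12(\langle x,\theta\rangle-y)^2$ over $B$ fresh samples. The risk is $R=\mathbb Ef_t$, and we assume $R(\theta_0)>0$. The effective dimension at time $t$ and its batch-adjusted version are
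$$N_t=\operatorname{tr}\big[\gamma H(\gamma H+p_t)^{-1}\big],\qquad \mathcal N_t=1+N_t/B.$$

**Power-law random features (PLRF).** Let $x'\sim N(0,\Sigma)$ with $\Sigma=\operatorname{diag}(j^{-2\rho})_{j\le v}$. Let $W\in\mathbb R^{v\times d}$ have independent $N(0,1/d)$ entries, with $v\ge d\ge4$. The features are $x=W^\top x'$, and the target is $y=\langle x',\mathbf b\rangle$ with $\mathbf b_j=j^{-\eta}$. Conditionally on $W$, this is Gaussian least squares.

## 3 Building Dana-auto

### 3.1 Choosing $\alpha$: What the Buffer Measures

This subsection is heuristic and is not used in the proofs.

Put $u_t=m_t/p_t$. Along an eigenvector of $H$ with eigenvalue $h$, the buffer $u_t$ receives noise of variance about $hR/B$ per step. It forgets at rate $p_t+\gamma h$. Summing the resulting variances gives
$$\gamma|u_t|^2\approx\bar\ell_t\,N_t/B.$$
Line 3 should therefore select $a_t\approx1/\mathcal N_t$. When $N_t\asymp t^\kappa$, this is the tuned schedule.

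**Why this is not yet a proof.** The buffer also contains signal, which can dominate the noise. In addition, $a_t$ depends on the noise that it multiplies, and it can fall abruptly.

We handle both issues by viewing $\gamma a_t|u_t|^2$ as a kinetic energy, which line 3 holds below $c\bar\ell_t$. Each forced decrease of $a_t$ removes energy from the system. If $a_t$ stays far below $1/\mathcal N_t$, these decreases must keep recurring, and the loss then collapses.

### 3.2 Stability on Every Loss Sequence

**Theorem 1.** *Let the $f_t$ be nonnegative and convex, with $\gamma|g_t|^2\le\ell_t/2$. (The last condition holds if $f_t$ is $\frac1{4\gamma}$-smooth.) For every $\theta^\circ$ and $T$, with $\ell_t^\circ=f_t(\theta^\circ)$,*
$$|\theta_T-\theta^\circ|^2+\gamma\sum_{t\le T}(\ell_t+\alpha_t\bar\ell_t)\le|\theta_0-\theta^\circ|^2+2\gamma\sum_{t\le T}(\ell_t^\circ+\alpha_t\bar\ell_t^\circ).$$

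Suppose $\theta^\circ$ has zero loss on every batch. Then the iterates never leave the initial ball around $\theta^\circ$, and a weighted average of the losses is at most $|\theta_0-\theta^\circ|^2/(\gamma A_T)$. Since $A_T\ge T$, the usual guarantee for SGD is retained.

### 3.3 Acceleration for Every Spectrum

**Theorem 2.** *There is a universal constant $C_0$ such that the following holds for Gaussian least squares. Let $L\ge C_0\log(TB)$ be an integer, and suppose*
$$\delta=L^{16},\qquad T\ge\delta^2,\qquad \gamma\big(\|H\|+\operatorname{tr}H/B\big)\le1/\delta.$$
*Then, with probability at least $1-e^{-L/2}$:*

*(a) The last iterate satisfies*
$$R(\theta_T)\le\delta^9\min_\theta\Big\{R(\theta)+\frac{\mathcal N_T\,|\theta-\theta_0|^2}{\gamma T^2}\Big\}.$$

*(b) If $R(\theta_t)\ge e^{-L/2}R(\theta_0)$ for all $t\le T$, then*
$$\delta^{-4}\,\frac{T^2}{\mathcal N_T}\le A_T\le\delta^3\,\frac{T^2}{\mathcal N_T}.$$

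No power law is assumed, and no constant depends on $d$.

**Effect of batch size.** The experiments of [2] leave open whether a larger batch should change the prefactor of $\alpha(t)$ or its exponent. By (b), Dana-auto changes the prefactor. At fixed $\gamma$, the average of $1+\alpha_t$ is $\min\{T,BT/N_T\}$ up to powers of $\delta$. It grows linearly in $B$ until it reaches the order of undamped Nesterov momentum.

### 3.4 Recovering $\kappa$ on PLRF

**Corollary 3.** *Consider PLRF with $2\rho>1$ and $2\rho+2\eta>1$. Put $\kappa=\frac1{2\rho}$ and $\sigma=\min\{1,\frac{2\rho+2\eta-1}{2\rho}\}$. Run Algorithm 1 with $\theta_0=0$, $B=1$, $\delta=\lceil\log^2T\rceil^{16}$ and $\gamma=\delta^{-2}$. With probability tending to one as $T\to\infty$, uniformly in $d$ and $v$,*
$$R(\theta_T)\le(\log T)^{O(1)}\big(T^{-(2-\kappa)\sigma}+d^{-2\rho\sigma}\big).$$
*If also $d\ge T^\kappa$ and $2d\le v\le T^{O(1)}$, then $2-\log A_T/\log T\to\kappa$ in probability.*

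These hyperparameters depend only on $T$. For $\eta\le1/2$, the exponents are those of optimally tuned Dana [1], while SGD has time exponent $\sigma$ [12].

**Conclusions & Limitations.** On Gaussian least squares, the spectral dimension can be an output of training. A sweep over $\kappa$ also costs only logarithmic factors. The point of Dana-auto is that one run adapts to any spectrum, reports what it found, and carries a stability guarantee.

Theorem 2 is a statement about exponents. Its logarithmic factors are far too large to be informative at practical scales, and only Theorem 1 covers the customary $\delta=8$. Part (a) multiplies the irreducible loss, so it does not give excess-risk rates under label noise. For $\eta>1/2$, our bound saturates at $T^{-(2-\kappa)}$, and tuned Dana can be faster. We do not analyze ADana's second-moment preconditioner, and we report no experiments.

## Appendix Overview

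Appendix A proves Theorem 1. Appendix B collects probabilistic tools and shows that the running loss controls the current risk. Appendix C bounds the damping from both sides. Appendices D and E prove Theorem 2 and Corollary 3.

## A Proof of Stability

Replacing $\theta$ by $\theta/\sqrt\gamma$, and hence $H$ by $\gamma H$, we take $\gamma=1$ in Appendices A–D. Define
$$u_t=m_t/p_t,\quad \mu_t=(1-1/\delta)p_t,\quad b_t=a_t+\mu_t,\quad w_t=\theta_{t-1}-g_t,\quad z_t=w_t+u_t.$$
Since $(1-p_{t+1})p_t/p_{t+1}=1-\mu_t$, the algorithm gives
$$\begin{gathered}u_{t+1}=(1-\mu_t)u_t+g_{t+1},\qquad \theta_t=w_t-a_tu_t,\\ z_{t+1}=\theta_t+(1-\mu_t)u_t=z_t-b_tu_t,\qquad a_t|u_t|^2\le c\bar\ell_t.\end{gathered}\tag{1}$$

**Proof of Theorem 1.** Translate so that $\theta^\circ=0$, and put $d_t=\frac34\ell_t-\ell_t^\circ$. Convexity and $|g_t|^2\le\ell_t/2$ give $|w_t|^2\le|\theta_{t-1}|^2-2d_t$. Let
$$V_t=\langle u_t,w_t\rangle+\tfrac12|u_t|^2=\tfrac12(|z_t|^2-|w_t|^2).$$
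Then
$$|\theta_t|^2\le|\theta_{t-1}|^2-2d_t-2a_tV_t+a_t(1+a_t)|u_t|^2.\tag{2}$$
Also $V_1\ge d_1$, and by (1),
$$V_{t+1}\ge\tfrac12(|z_{t+1}|^2-|\theta_t|^2)+d_{t+1}=(1-\mu_t)\big[V_t-(a_t+\tfrac{\mu_t}2)|u_t|^2\big]+d_{t+1}.$$
With $\Pi_{s,t}=\prod_{k=s}^{t-1}(1-\mu_k)$, this unrolls to
$$V_t\ge\bar d_t/p_t-\sum_{s<t}\Pi_{s,t}(a_s+\tfrac{\mu_s}2)|u_s|^2.\tag{3}$$

Fix $s$, and set $\pi_t=\alpha_t\Pi_{s,t}$ and $p=p_{t+1}$. For $\delta\ge8$,
$$\frac{\pi_{t+1}}{\pi_t}\le\frac{(1+p/\sqrt\delta)(1-p)}{(1-p/\delta)^2}\le\frac{1-0.64p}{1-p/4}\le\frac1{1+p/3}.$$
Hence $a_{t+1}\Pi_{s,t+1}=p\,\pi_{t+1}\le3(\pi_t-\pi_{t+1})$, and so $\sum_{t>s}a_t\Pi_{s,t}\le3\alpha_s$.

Insert (3) into (2) and sum. Using $\alpha_s\mu_s\le a_s$ and (1),
$$|\theta_T|^2\le|\theta_0|^2-2\sum_{t\le T}(d_t+\alpha_t\bar d_t)+c\sum_{t\le T}(6\alpha_t+5)\bar\ell_t.$$
The sequence $\bar\ell_t/p_t$ obeys the recursion of $u_t$ with input $\ell_t$. Summing that recursion gives $\sum\bar\ell_t\le\frac87\sum\ell_t$. With $c=1/12$, the last term above is therefore at most $\frac12\sum(\ell_t+\alpha_t\bar\ell_t)$. ∎

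## B Concentration and the Running Loss

Assume the hypotheses of Theorem 2. All times are at most $T$. The letter $C$ denotes universal constants that do not depend on $C_0$. Taking $C_0$ large makes $L$ exceed any such constant, and makes $e^L$ exceed any fixed power of $TB$.

Translate so that $0$ minimizes $R$, and write
$$R_k=R(\theta_k)=R_*+\tfrac12|\theta_k|_H^2,\qquad \xi_{k+1}=g_{k+1}-H\theta_k,\qquad \varphi_t=p_t(p_t+H)^{-1}.$$
Note that $\varphi_t\preceq I$, $\varphi_tH\preceq p_tI$ and $\operatorname{tr}\varphi_tH=p_tN_t$. Also $N_t\le B/p_t\le BT$.

### B.1 Memory windows

Let $n_t=\lceil1/p_t\rceil$. For $t\ge\delta^{3/2}$, the definitions give $t/\delta\le n_t\le3t/\delta$ and the following facts.

- The interval $[t-L^2n_t,t]$ lies in $[t/2,t]$, and $p_t\le p_s\le2p_t$ on it.
- On that interval, the total upward variation of $\log a_k$, and of $\log b_k$, is at most $\log2$.
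- For $s\in[t-n_t,t]$, we have $\bar\ell_s\le C\bar\ell_t$.

### B.2 Moment bounds

Let $\mathcal F_k$ be generated by the first $k$ batches. Regressing each feature vector on its residual gives
$$\ell_{k+1}=\chi_{k+1}R_k,\qquad g_{k+1}=\chi_{k+1}H\theta_k+\sqrt{2\ell_{k+1}/B}\;\zeta_{k+1}.$$
Given $\mathcal F_k$, the variables $\chi_{k+1}\sim\chi_B^2/B$ and $\zeta_{k+1}\sim N(0,H-H\theta_k\theta_k^\top H/(2R_k))$ are independent. If $R_k=0$, we draw them afresh with the rank-one term omitted.

Write $\|X\|_k=\mathbb E[X^L\mid\mathcal F_k]^{1/L}$. Let $A$ be an $\mathcal F_k$-measurable matrix and $v$ an $\mathcal F_k$-measurable vector. Gaussian and chi-square moment bounds give $\||A\xi_{k+1}|^2\|_k\le CL^2R_k\operatorname{tr}(AHA^\top)/B$.

For a centered random vector $Z$ and $q\ge2$, one has $\|v+Z\|_{L^q}^2\le|v|^2+(q-1)\|Z\|_{L^q}^2$ [13, Prop. 4.3]. Taking $q=2L$,
$$\big\||v+A\xi_{k+1}|^2\big\|_k\le|v|^2+CL^3R_k\operatorname{tr}(AHA^\top)/B.\tag{4}$$

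**Lemma B.1.** *Let $X_k,D_k\ge0$ be adapted for $k\ge s$, with $X_s\le D_s$ and $D_{k+1}$ being $\mathcal F_k$-measurable. Suppose that $\|X_{k+1}\|_k\le D_{k+1}\max\{1,X_k/D_k\}$, where $0/0=0$. Then $\Pr(X_t>eD_t)\le(T+1)e^{-L}$.*

*Proof.* We have $\mathbb E(X_{k+1}/D_{k+1})^L\le1+\mathbb E(X_k/D_k)^L$. Apply Markov's inequality. ∎

### B.3 The good event

We work on the event where the following hold at all times.

- **(E1)** $e^{-2L}\le\chi_k\le CL$, and $\chi_k$ averages at least $1/2$ over every interval of length at least $L^2$.
- **(E2)** $|\zeta_k|^2\le CL\operatorname{tr}H$. Consequently $|g_k|^2\le CL\ell_k/\delta\le\ell_k/2$.
- **(E3)** If $N_t\ge L^2$, then $|g_k|_{\varphi_t}^2\ge p_tN_t\ell_k/B$.
- **(E4)** For $v_k=\theta_k-\theta_s$, and for $v_k=b_k\varphi_tu_k$,
$$\Big(\sum_{k=s}^{r-1}\langle v_k,\xi_{k+1}\rangle\Big)^2\le CL^3\sum_{k=s}^{r-1}R_k|v_k|_H^2.$$
- **(E5)** $f_k(\theta)\le CL\,R(\theta)$ at the two deterministic points chosen in Appendix D.

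Items (E1), (E2) and (E5) are standard chi-square tail bounds. Item (E4) follows from (4) and Lemma B.1, with $X$ the squared sum and $D$ the accumulated variance bound.

For (E3), Anderson's inequality lets us discard the shift $\chi_kH\theta_{k-1}$. The variable $|\zeta_k|^2_{\varphi_t}$ is a weighted chi-square. Its weights $\omega_i$ are at most $p_t$, and their sum lies between $p_t(N_t-1)$ and $p_tN_t$. It falls below $\sum\omega_i-2(L\sum\omega_i^2)^{1/2}$ with probability at most $e^{-L}$ [14, Lemma 1]. This threshold is at least $p_tN_t/2$.

We also include in the event the conclusions of Lemma B.1 used in Lemmas C.2 and C.3. There are at most $CBT^4$ conditions in total, so the event has probability at least $1-e^{-L/2}$.

On this event, Theorem 1 applies. By (E2) and Jensen's inequality, $|m_k|^2\le\bar\ell_k$. Since $p_k\ge1/T$, line 3 and (1) give
$$|u_k|^2\le T^2\bar\ell_k,\qquad c/T^2\le a_k\le c,\qquad |\theta_k-\theta_{k-1}|_H^2\le\tfrac2\delta(|g_k|^2+\bar\ell_k).\tag{5}$$

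### B.4 The running loss controls the risk

**Lemma B.2.** *For $t\ge2\delta^{3/2}$, we have $R_t\le CL^2\bar\ell_t$. Hence $\ell_{t+1}\le CL^3\bar\ell_t$ and $|g_{t+1}|^2\le\bar\ell_t$.*

*Proof.* First let $t\ge\delta^{3/2}$. Put $I=[t-n_t,t]$ and $M=\bar\ell_t+\max_IR_k$.

*Step 1: an interval with comparable damping.* Suppose $s<r$ lie in $I$ and $a_k$ varies by at most a factor $4$ on $(s,r]$. Let $j=r-s$ and $G_k=\sum_{i=s+1}^kg_i$. Since $\theta_k-\theta_s=-G_k-\sum_{i=s+1}^ka_iu_i$,
$$\sum_{k=s}^{r-1}\langle g_{k+1},\theta_k-\theta_s\rangle=-\tfrac12|G_r|^2+\tfrac12\sum_{k=s+1}^r|g_k|^2-\sum_{i=s+1}^{r-1}a_i\langle u_i,G_r-G_i\rangle.$$
By (1), $G_r-G_i=u_r-u_i+\sum_{k=i}^{r-1}\mu_ku_k$. Moreover $a_i|u_i||u_k|\le C\bar\ell_t$ for $i,k\in(s,r]$. The right side is therefore at most $Cj(\bar\ell_t+L^2M/\delta)$.

By (5), $|\theta_k-\theta_s|_H^2\le CM\min\{1,j^2/\delta\}\le CMj/\sqrt\delta$. So (E4) lets us replace $g_{k+1}$ by $\nabla R(\theta_k)$ at a cost of $CjL^{-5/2}M$. Convexity then gives
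$$\frac1j\sum_{k=s}^{r-1}R_k\le R_s+E,\qquad E=C(\bar\ell_t+L^{-5/2}M).$$

*Step 2: its endpoint.* We use the suffix argument of [15]. Let $S_i$ be the average of $R_{r-i},\dots,R_{r-1}$. Step 1, applied to $(r-i,r]$, gives $S_i\le R_{r-i}+E$. Thus $S_{i-1}\le S_i+E/(i-1)$, and so $R_{r-1}=S_1\le R_s+CLE$. By (5), $|R_r-R_{r-1}|\le CM/\sqrt\delta$. Hence $R_r\le R_s+CLE$.

*Step 3: the whole window.* Given $s\in I$, split $(s,t]$ by starting a new piece whenever $a_k$ falls below half its value at the start of the current piece. By (5), there are at most $CL$ pieces. Step 2 applies to each, so $R_t\le\min_IR_s+CL^2E$.

By (E1), $\min_IR_s\le C\bar\ell_t$. Writing $\varrho_t=R_t/\bar\ell_t$, we obtain
$$\varrho_t\le CL^2+CL^{-1/2}\max_{s\in I}\varrho_s.$$
Also $\varrho_s\le e^{3L}$ for every $s\ge1$, by (5) and $R_{s-1}\le e^{2L}\ell_s\le e^{2L}T\bar\ell_s$. We may assume $CL^{-1/2}\le e^{-4}$. Iterating $L$ times stays inside $[t/2,t]$ and proves the claim. ∎

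## C Two-sided Control of the Damping

Call a time $t$ **ordinary** if $\bar\ell_t>2^{-L}\max_{s\le t}\bar\ell_s$.

### C.1 Too much momentum is detected

**Lemma C.1.** *If $t\ge\delta^2$ is ordinary, then $a_t\mathcal N_t\le CL^3$.*

*Proof.* Write $p,n,\varphi$ for $p_t,n_t,\varphi_t$. The claim is immediate unless $N_t\ge L^2$ and $a_t\ge p$, so assume both. Then $a_t/2\le b_k\le5a_k$ on $[t-Ln,t]$.

Split this range into $L$ windows $J=(s,s+n]$. On each of them, $\bar\ell_{s+n}\le e^{-1}\bar\ell_s+\sum_Jp_k\ell_k$. If every window had $\sum_Jp_k\ell_k\le\bar\ell_s/8$, then $t$ would not be ordinary. So some window satisfies
$$M:=\max_{s\le k\le s+n}\bar\ell_k\le18p\sum_J\ell_k.$$

For $s\le k<s+n$, relation (1) gives the identities
$$\begin{aligned}|g_{k+1}-\mu_ku_k|_\varphi^2&=|u_{k+1}|_\varphi^2-|u_k|_\varphi^2+2\mu_k|u_k|_\varphi^2-2\langle\varphi u_k,g_{k+1}\rangle,\\ g_{k+1}&=Hz_{k+1}-(1-\mu_k)Hu_k+\xi_{k+1},\\ -2b_k\langle\varphi u_k,Hz_{k+1}\rangle&=|z_{k+1}|_{\varphi H}^2-|z_k|_{\varphi H}^2+b_k^2|u_k|_{\varphi H}^2.\end{aligned}$$
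Since $\varphi H\preceq pI$ and $b_k|u_k|^2\le CM$, they imply
$$\tfrac12b_k|g_{k+1}|_\varphi^2\le b_k\big(|u_{k+1}|_\varphi^2-|u_k|_\varphi^2\big)+\big(|z_{k+1}|_{\varphi H}^2-|z_k|_{\varphi H}^2\big)+CpM-2\langle b_k\varphi u_k,\xi_{k+1}\rangle.$$
We sum the four terms over $k$, using Lemma B.2.

1. We have $b_k|u_{k+1}|^2\le CM$. Summation by parts bounds the first sum by $CM\big(1+\sum_k\log_+(b_k/b_{k+1})\big)\le CLM$.
2. The second sum is at most $2|\theta_k|_H^2+2p|u_k|^2\le CL^2M$, where $k=s+n-1$.
3. The third sum is at most $CM$.
4. By (E4), the fourth sum is at most $CL^{5/2}M$.

By (E3), the left sides sum to at least $a_tN_tM/(CB)$. Hence $a_tN_t/B\le CL^3$. ∎

### C.2 Sharp directions carry little kinetic energy

Set $a_k^*=1/(\delta\mathcal N_k)$. Fix an eigenvector of $H$ with eigenvalue $h$. Write $w,u,z,\theta$ for the coordinates at time $k$, and $a,b,\mu$ for the coefficients.

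Without noise, the next state is $w_+=(1-h)\theta$, $u_+=(1-\mu)u+h\theta$ and $z_+=z-bu$. The noise adds $(-\xi,\xi,0)$ to these. Expanding, and using $2h\mu|\theta u|\le h^2\theta^2+\mu^2u^2$, gives
$$hw_+^2+au_+^2\le hw^2+au^2-(2-h-2a)h^2\theta^2-2\mu(1-\mu)au^2,\tag{6}$$
$$hz_+^2+bu_+^2\le hz^2+bu^2+2bh^2\theta^2-2(1-\mu)hbu^2.\tag{7}$$
In the two lemmas below, $h$, $a$, $b$ and $\mu$ are all at most $C/\delta$.

**Lemma C.2.** *Let $t\ge\delta^2/2$ and $s=t-L^2n_t$. Suppose $a_k\le a_k^*$ for $s\le k<t$. Let $P$ project onto the eigenvalues $h\ge200p_t$. Then $a_t|Pu_t|^2\le c\bar\ell_t/2$.*

*Proof.* For one such eigenvector, define
$$F_k=hz^2+bu^2+\omega(hw^2+au^2),\qquad \omega=\min\{1,20b/h\},\qquad \lambda=\min\{b,h/100\}.$$
Note that $\lambda\ge\mu$. By (6) and (7), a noiseless step with frozen coefficients lowers $F_k$ by at least $1.9(hbu^2+\omega h^2\theta^2)$.

Since $w=\theta+au$ and $z=\theta+(1+a)u$, we have $F_k\le10h\theta^2+(1.2h+2b)u^2$. Hence $\lambda F_k\le1.25(hbu^2+\omega h^2\theta^2)$, and the step contracts $F_k$ by a factor $1-1.5\lambda$.

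Updating the coefficients costs at most a factor $(1+p_{k+1}/\sqrt\delta)^2$. The coefficient of $\xi^2$ is $b+\omega h+\omega a\le22b$, and $bh/\lambda\le h+100a$. So (4), with $M_k=CL^3(h+a_k)R_k/B$, gives
$$\|F_{k+1}\|_k\le(1-1.4\lambda)F_k+0.1\lambda M_k\le(1-1.2p_{k+1})\max\{F_k,M_k\}.$$
This inequality needs only $a_k\le a_k^*$, not the good event.

Apply Lemma B.1 with $D_s=F_s$ and $D_{k+1}=(1-1.2p_{k+1})\max\{D_k,M_k\}$, freezing both sequences once $a_k>a_k^*$. We have $\bar\ell_{k+1}\ge(1-p_{k+1})\bar\ell_k$, and $F_s\le CT^2\bar\ell_s$ by (5) and Lemma B.2. Therefore
$$F_t\le C\bar\ell_t\big[T^2e^{-L^2/5}+L^5(h+a_t^*)/B\big].$$
There are at most $2N_t$ such eigenvectors. Summing over them gives
$$a_t|Pu_t|^2\le C\bar\ell_t\big[BT^3e^{-L^2/5}+L^5/\delta\big]\le c\bar\ell_t/2.\qquad∎$$

### C.3 Too little momentum means that the loss is collapsing

**Lemma C.3.** *Let $\delta^2/2\le s\le t$, and suppose $a_k\le a_k^*$ for $s\le k<t$. Then $\bar\ell_t\le\delta\,(s/t)^{L^4}\,\bar\ell_s$.*

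*Proof.* Define the energy
$$\Phi_k=R_*+\tfrac12|w_k|_{\varphi_kH}^2+\tfrac12a_k|u_k|_{\varphi_k}^2+L^{-13}\bar\ell_k.$$
By (1) and Lemma B.2, $L^{-13}\bar\ell_k\le\Phi_k\le CL^2\bar\ell_k$. Let $\Phi_k'\ge\Phi_k$ be the same expression with $a_k$ replaced by the predictable value $a_k'=(1+p_k/\sqrt\delta)a_{k-1}$.

*Step 1: noise adds little energy.* Suppose $a_k\le a_k^*$. Sum (6) with weights $\varphi_k\succeq\varphi_{k+1}$. Its negative terms absorb the increase from $a_k$ to $a_{k+1}'$ and leave $-h^2\theta^2$.

The noise trace in (4) is at most $p_k(\operatorname{tr}H+2a_kN_k)/B\le3p_k/\delta$. Also $\|\ell_{k+1}\|_k\le CLR_k$. Hence
$$\|\Phi_{k+1}'\|_k\le\Phi_k-\tfrac12|\theta_k|_{\varphi_kH^2}^2+CL^{-12}p_kR_k.$$
The identity $p_kH=p_k\varphi_kH+\varphi_kH^2$ gives $p_kR_k\le2p_k\Phi_k+\frac12|\theta_k|^2_{\varphi_kH^2}$. Thus, again without using the good event,
$$\|\Phi_{k+1}'\|_k\le(1+CL^{-12}p_k)\Phi_k.$$
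Apply Lemma B.1 with $D\equiv1$ to the product of the ratios $\Phi_{k+1}'/((1+CL^{-12}p_k)\Phi_k)$, frozen once $a_k>a_k^*$. With $S=\sum_{k=s+1}^tp_k$, this gives
$$\log\frac{\Phi_t}{\Phi_s}\le1+CL^{-12}S-\sum_{k=s+1}^t\log\frac{\Phi_k'}{\Phi_k}.\tag{8}$$

*Step 2: each forced decrease removes energy.* Let $s'$ be the last $k\in[s,t]$ with $k-L^2n_k<s$. Then $\sum_{k=s+1}^{s'}p_k\le4L^2$.

Suppose $s'<k\le t$ and $a_k<a_k'$. Since $a_k'<c$, the third entry of line 3 is active, so $a_k|u_k|^2=c\bar\ell_k$. By Lemma C.2, at least half of this quantity lies in directions where $\varphi_k\ge1/201$. Therefore $\frac12a_k|u_k|_{\varphi_k}^2\ge L^{-3}\Phi_k$. By Bernoulli's inequality,
$$\Phi_k'/\Phi_k\ge1+L^{-3}(a_k'/a_k-1)\ge(a_k'/a_k)^{L^{-3}}.$$
The same bound holds trivially when $a_k=a_k'$.

*Step 3: there are many decreases.* By (5) and $\sqrt\delta=L^8$,
$$\sum_{k=s'+1}^t\log\frac{a_k'}{a_k}=\log\frac{a_{s'}}{a_t}+\sum_{k=s'+1}^t\log\Big(1+\frac{p_k}{\sqrt\delta}\Big)\ge\frac{S}{2L^8}-CL.$$
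So (8) is at most $C-S/(4L^{11})$. Finally $S\ge\frac\delta2\log(t/s)$, and therefore $\bar\ell_t\le CL^{15}(s/t)^{L^5/8}\bar\ell_s$. ∎

## D Proof of Theorem 2

Write $\mathcal N=\mathcal N_T$, so that $\mathcal N\le2T$. Let $\Gamma$ be the minimum in (a), attained at $\theta^\circ$. Then $0<\Gamma\le R_0$. Let $\theta'$ be the projection of $\theta_0$ onto $\{R\le\Gamma/T\}$, if that set is nonempty. These are the two points in (E5).

For $\theta\in\{\theta^\circ,\theta'\}$, Theorem 1 gives
$$|\theta_t-\theta|^2+\sum_{k\le t}(\ell_k+\alpha_k\bar\ell_k)\le|\theta_0-\theta|^2+CL\,R(\theta)A_t.\tag{9}$$
Since $A_T\le2T^2$, taking $\theta=\theta^\circ$ shows that $\max_t\bar\ell_t\le CLT^2\Gamma$. With Lemma B.2, this gives
$$t\ge\delta^2\text{ is not ordinary}\ \Longrightarrow\ R_t<e^{-L/2}\Gamma\le\Gamma/T.\tag{10}$$

**Bounds on the clock.** The product $p_k\mathcal N_k$ decreases in $k$. So Lemma C.1 gives $\alpha_k\le CL^3T/\mathcal N$ at ordinary times $k\ge\delta^2$. Also $\alpha_k\le\delta^2$ for $k\le\delta^2$, and $\alpha_{k+1}\le4\alpha_k$ always. Therefore
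$$\text{all times in }[\delta^2,t)\text{ are ordinary}\ \Longrightarrow\ A_t\le C\delta^2T^2/\mathcal N.\tag{11}$$
In the other direction, if $\tau\ge\delta^2/2$ and $a_\tau>a_\tau^*$, the facts in Section B.1 give
$$\alpha_k\ge\frac{\tau}{4\delta^2\mathcal N}\qquad\text{for }\tau-n_\tau\le k\le\tau.\tag{12}$$

**Proof of (b).** By (10), every time in $[\delta^2,T]$ is ordinary, so (11) gives the upper bound.

If $a_k\le a_k^*$ held throughout $[\lceil T/2\rceil,T)$, Lemma C.3 would show that $T$ is not ordinary. So (12) applies at some $\tau\ge T/2$. Summing it gives $A_T\ge T^2/(16\delta^3\mathcal N)$. ∎

**Proof of (a).** We first claim that
$$\sum_{k\le T}(\ell_k+\alpha_k\bar\ell_k)\le\delta^3\,\Gamma T^2/\mathcal N.\tag{13}$$
If every time in $[\delta^2,T]$ is ordinary, this follows from (9) at $\theta^\circ$ and (11).

Otherwise, let $t$ be the first exception. The same two bounds give $|\theta_t-\theta_0|^2\le CL\delta^2\Gamma T^2/\mathcal N$. By (10), the point $\theta'$ exists and $|\theta'-\theta_0|\le|\theta_t-\theta_0|$. Since $R(\theta')A_T\le2\Gamma T\le4\Gamma T^2/\mathcal N$, inequality (9) at $\theta'$ proves (13).

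Now let $\tau$ be the last time in $[\delta^2,T]$ with $a_\tau>a_\tau^*$. By Lemma B.2, $\bar\ell_{k+1}\le(1+CL^3p_{k+1})\bar\ell_k$. Hence $\bar\ell_k\ge\bar\ell_\tau/2$ for the last $\lceil n_\tau/L^4\rceil$ indices $k\le\tau$. Combining this with (12) and (13),
$$\bar\ell_\tau\le8L^4\delta^6\,\Gamma\,(T/\tau)^2\le\delta^7\,\Gamma\,(T/\tau)^2.$$
If there is no such time, set $\tau=\delta^2$. The final bound above then follows directly from (13).

If $\tau<T$, use $\bar\ell_{\tau+1}\le2\bar\ell_\tau$ and apply Lemma C.3 from $\tau+1$ to $T$. In every case $\bar\ell_T\le8\delta^8\Gamma$. Lemma B.2 now gives $R_T\le\delta^9\Gamma$. ∎

## E Proof of Corollary 3

We return to the original scale, and constants may now depend on $\rho$ and $\eta$. Take $L=\lceil\log^2T\rceil$. Since $\mathbb E\operatorname{tr}H=\operatorname{tr}\Sigma\le C$, the hypotheses of Theorem 2 hold with probability tending to one.

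**Effective dimension.** The matrix $K=\Sigma^{1/2}WW^\top\Sigma^{1/2}$ has the same nonzero eigenvalues as $H$, and $\mathbb EK=\Sigma$. The map $K\mapsto\operatorname{tr}K(K+1/T)^{-1}$ is concave, and $p_T/\gamma\ge1/T$. Hence
$$\mathbb EN_T\le\sum_j\frac{j^{-2\rho}}{j^{-2\rho}+1/T}\le CT^\kappa.$$

**Comparator.** Let $k=\min\{\lfloor T^{(2-\kappa)\kappa}\rfloor,\lfloor d/2\rfloor\}$ and $s_k=\sum_{j\le k}j^{-2\eta}$. Let $W_1$ consist of the first $k$ rows of $W$, and take $\theta=W_1^\top(W_1W_1^\top)^{-1}\mathbf b_{\le k}$.

The inverse Wishart mean gives $\mathbb E|\theta|^2=s_kd/(d-k-1)\le4s_k$. This $\theta$ fits the first $k$ coordinates exactly and is independent of the remaining rows of $W$. So
$$2\,\mathbb ER(\theta)=\sum_{j>k}j^{-2\rho}\big(j^{-2\eta}+\mathbb E|\theta|^2/d\big)\le Cs_kk^{-2\rho}.$$
Moreover $T^{\kappa-2}\le k^{-2\rho}$ and $s_kk^{-2\rho}\le Ck^{-2\rho\sigma}\log(2k)$. Markov's inequality and Theorem 2(a) give the risk bound.

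**Consistency.** Now take $k=\lfloor T^\kappa/4\rfloor\le d/4$. With probability tending to one, the least singular value of the $k\times d$ Gaussian matrix $W_1$ is at least $1/4$. Then $H$ has $k$ eigenvalues of size at least $1/(16T)$. Together with the upper bound above, this gives $\mathcal N_T=T^{\kappa+o(1)}$.

The range of $W$ is a uniformly random subspace of dimension $d\le v/2$. With probability tending to one, its squared distance from $\mathbf b$ is at least $|\mathbf b|^2/4\ge1/4$. Then $\min R\ge v^{-2\rho}/8$, which exceeds $e^{-L/2}R(\theta_0)$ for large $T$. Theorem 2(b) gives $A_T=T^{2-\kappa+o(1)}$. ∎
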